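\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\setlist{nosep}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Res}{\mathcal N}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\osc}{\operatorname*{osc}}
\newcommand{\KL}{\operatorname{KL}}

\title{The Metric Entropy of the Keys Determines the Low-Rank Complexity of Softmax Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which sets of keys allow softmax attention to be compressed? Known rank and memory bounds are matched by specially constructed examples. We prove a two-sided law for every key set in every dimension. Let $R_\eps(Y,\beta)$ be the largest maximum-row-$\ell_1$ approximation rank of attention to the keys $Y$, over all base weights and all queries of norm at most $\beta$. Let $\Res(Y,\beta)$ be the largest $n$ such that $n$ of the keys are pairwise at least $(\log n)/\beta$ apart. For $0<\theta\le1$ we prove
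\[
\frac{1-\eps}{16}\,\Res(Y,\theta\beta/4)^{\frac{1-\theta}{2-\theta}}
\le R_\eps(Y,\beta)\le
\frac{2}{\eps^2}\,\Res(Y,4\beta/\theta)^{1+\theta}.
\]
In particular, $R_\eps$ and $\Res$ are polynomially equivalent with absolute exponents. The limiting exponents $1/2$ and $1$ are both attained. The lower bound comes from balancing the keys against a Gaussian query and applying the functional Santal\'o inequality. A second theorem resolves the remaining quadratic gap: up to a polylogarithmic change of $\beta$, the rank equals the number of keys that can be recalled simultaneously, and merging tokens attains it. The lower bounds also hold for the number of bits in an arbitrary summary of the context, and the entropy upper bound extends, with a logarithmic factor, to causal linear attention. Clustered keys are therefore necessary, as well as sufficient, for compression that works on all contexts.
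\end{abstract}

\section{Introduction}
A low-rank attention matrix reads its values through a few linear measurements. The number of measurements needed to preserve all bounded outputs is the approximation rank studied by Sui, Zhang, and Tang~\citep{sui2026}. They bound it by $C_r(1+\kappa/\eps^2)^{r/2}$, where $r$ is the rank of the doubly centred logit matrix and $\kappa$ is its optimal query/key radius product. Their bound is uniform over the base weights of the keys, and a grid shows that its exponent is optimal in the worst case.

A worst-case example says little about a given head. Its keys may be sparse, clustered, or spread over a curved or fractal set in a large space, and an approximation could exploit structure that dimension and radius do not record. To identify the geometry that governs the rank, one needs a lower bound for \emph{every} key set, stated in the same terms as the upper bound.

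We obtain such a bound from a pairwise test. Queries of norm $\beta$ can change the attention ratio of two keys at distance $\delta$ by a factor $e^{\pm\beta\delta}$. Among $n$ keys, each pair can thus be told apart decisively once $\beta\delta\gtrsim\log n$. A rank lower bound asks for much more: one choice of base weights under which many keys each beat all their competitors. The familiar choice, a query proportional to its key, needs $\beta\gtrsim\rho\delta^{-2}\log n$ for keys in a ball of radius $\rho$, and the extra factor $\rho/\delta$ is unbounded. Some loss is unavoidable, because on a line only about $\sqrt n$ pairwise distinguishable keys can be retrieved together. We show that, in the exponent, no configuration in any dimension is worse than the line.

The paper has four main results.
\begin{enumerate}[leftmargin=1.6em]
\item \textbf{An entropy law.} For every key set, the base-uniform rank is polynomially equivalent to one packing number, with explicit dimension-free constants (Theorem~\ref{thm:law}).
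\item \textbf{Simultaneous addressing.} Any $n$ keys with $\beta\delta\ge4\theta^{-1}\log n$ admit base weights under which every key can receive attention at least $(2n)^{-1/(2-\theta)}$ (Theorem~\ref{thm:address}).
\item \textbf{Rank equals recall.} After a polylogarithmic change of $\beta$, token merging matches the near-identity lower bound with no multiplicative loss (Theorem~\ref{thm:recall}).
\item \textbf{Masks and memories.} The same packing number bounds the state of causal linear attention from above and every summary of the context from below (Corollaries~\ref{cor:features} and~\ref{cor:memory}).
\end{enumerate}

\section{The base-uniform target and the resolution number}
\label{sec:target}
Throughout, $Y\subset\R^d$ is a nonempty finite set of keys, $\beta>0$, and $0<\eps<1$. We write $|x|$ for the Euclidean norm. A set is $\delta$-separated if its pairwise distances are at least $\delta$. For base weights $w\in\R_{>0}^Y$ and a query $x\in\R^d$, put
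\[
A^w(x,y)=\frac{w_ye^{\langle x,y\rangle}}{\sum_{z\in Y}w_ze^{\langle x,z\rangle}}.
\]
A finite list of queries gives a row-stochastic matrix $A$. As in~\citep{sui2026}, $r_\eps(A)$ is the least rank of a real matrix $B$ with $\max_i\sum_j|A_{ij}-B_{ij}|\le\eps$. Our target is
\begin{equation}
R_\eps(Y,\beta)=\max\bigl\{r_\eps(A):\ w\in\R_{>0}^Y,\ \text{all queries have norm at most }\beta\bigr\}.
\end{equation}
The weights may be read as key biases or as multiplicities. In the second reading, $R_\eps$ is the rank needed to serve every context whose keys come from $Y$.

The geometric descriptor is the \emph{resolution number}
\begin{equation}
\Res(Y,\beta)=\max\bigl\{n\ge1:\ Y\text{ contains a }\tfrac{\log n}{\beta}\text{-separated set of size }n\bigr\}.
\end{equation}
It is a property of the normalized operator, because for every $w$
\begin{equation}
\beta|y-z|=\frac12\osc_{|x|\le\beta}\log\frac{A^w(x,y)}{A^w(x,z)},
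\label{eq:metric}
\end{equation}
where $\osc$ is the maximum minus the minimum. The right side is half the Hilbert projective distance between two columns, and query/key gauges leave it unchanged. An ellipsoidal query region, such as an affine image of a norm-bounded token space, reduces to a ball: its centre joins the weights and its linear part acts on the keys.

The descriptor is easy to approximate. In a farthest-point traversal of $Y$~\citep{gonzalez1985}, let $\delta_n$ be the distance of the $n$th point from the earlier ones, with $\delta_1=\infty$. The first $n$ points are $\delta_n$-separated, while among any $n$ keys two are within $2\delta_n$. Hence the largest $n$ with $\beta\delta_n\ge\log n$ lies between $\Res(Y,\beta/2)$ and $\Res(Y,\beta)$.

Our lower bounds end in the near-identity certificate of~\citep{sui2026}. Call distinct keys $y_1,\ldots,y_k$ \emph{$\eps$-retrievable} if there are weights $w$ and queries $|x_i|\le\beta$ with
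\begin{equation}
A^w(x_i,y_i)>\frac{1+\eps}{2}\qquad(1\le i\le k).
\label{eq:retrievable}
\end{equation}
Since the inequality is strict, zero weights may be used in a construction and then replaced by small positive ones. Under \eqref{eq:retrievable}, the corresponding $k\times k$ block of any $\eps$-approximant is at maximum-row-$\ell_1$ distance less than $(1-\eps)+\eps=1$ from the identity. It is therefore invertible, and $R_\eps(Y,\beta)\ge k$.

\section{A two-sided entropy law}
\label{sec:law}
\begin{theorem}[Entropy law]
\label{thm:law}
For every $d$, every nonempty finite $Y\subset\R^d$, every $\beta>0$, $0<\eps<1$, and $0<\theta\le1$,
\begin{equation}
\boxed{\frac{1-\eps}{16}\,\Res(Y,\theta\beta/4)^{\frac{1-\theta}{2-\theta}}
\le R_\eps(Y,\beta)\le
\frac{2}{\eps^2}\,\Res(Y,4\beta/\theta)^{1+\theta}.}
\label{eq:law}
\end{equation}
With no change of $\beta$,
\begin{equation}
\frac{1-\eps}{21}\,\Res(Y,\beta)^{1/24}\le R_\eps(Y,\beta)\le\frac{16}{\eps^2}\,\Res(Y,\beta)^5.
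\label{eq:same}
\end{equation}
Each lower bound is witnessed by at least that many $\eps$-retrievable keys.
\end{theorem}

The proof has three ingredients. The first is the main one and is proved in Section~\ref{sec:address}. The other two are elementary and are proved in Appendix~\ref{app:lemmas}.

\begin{theorem}[Simultaneous addressing]
\label{thm:address}
Let $Y$ be a $\delta$-separated set of $n\ge2$ keys, let $0<\theta\le1$, and suppose $\beta\delta\ge4\theta^{-1}\log n$. There are weights $w$ such that
\[
\max_{|x|\le\beta}A^w(x,y)\ge(2n)^{-1/(2-\theta)}\qquad\text{for every }y\in Y.
\]
Moreover, $y\mapsto\log w_y$ is $\beta$-Lipschitz.
\end{theorem}

\begin{lemma}[Thinning]
\label{lem:thin}
Suppose that, under one choice of weights, each of $n$ keys receives attention at least $a$ from some query of norm at most $\beta$. Then at least $(1-\eps)an/8$ of them form an $\eps$-retrievable family.
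\end{lemma}

\begin{lemma}[Cluster bound]
\label{lem:cluster}
If $Y$ is covered by $n$ balls of radius $\delta>0$, then $R_\eps(Y,\beta)\le ne^{4\beta\delta}/\eps^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Let $n=\Res(Y,\theta\beta/4)$. A single key is always retrievable, so assume $n\ge2$. Choose $n$ keys that are $4\log n/(\theta\beta)$-separated and give the others weight zero. Theorem~\ref{thm:address} and Lemma~\ref{lem:thin} produce a retrievable family of size at least
\[
\frac{1-\eps}{8}\,n(2n)^{-1/(2-\theta)}\ge\frac{1-\eps}{16}\,n^{\frac{1-\theta}{2-\theta}}.
\]

For the upper bound, allow any $\theta>0$ and let $n=\Res(Y,4\beta/\theta)$. No $n+1$ keys are $\theta\log(n+1)/(4\beta)$-separated. A maximal separated set therefore shows that
\begin{equation}
Y\text{ is covered by }n\text{ balls of radius }\delta=\frac{\theta\log(n+1)}{4\beta}.
\label{eq:cover}
\end{equation}
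Lemma~\ref{lem:cluster} gives $R_\eps\le n(n+1)^\theta/\eps^2\le2^\theta n^{1+\theta}/\eps^2$. This proves \eqref{eq:law}, and $\theta=4$ gives the upper bound in \eqref{eq:same}.

Passing to a subset shows that $\Res(Y,\beta/8)\ge\lfloor\Res(Y,\beta)^{1/8}\rfloor\ge\frac12\Res(Y,\beta)^{1/8}$. Taking $\theta=1/2$ in \eqref{eq:law} and using $16\cdot2^{1/3}<21$ gives the lower bound in \eqref{eq:same}.
\end{proof}

\section{Separated keys can be addressed simultaneously}
\label{sec:address}
The weights are chosen so that a Gaussian query attends equally to all keys on average. A Gaussian query has norm of order $\sqrt d$, which is too large to use. Its conditional mean given the attended key has norm at most $\sqrt{2\log n}$, and this mean will be the address of the key. Let $\gamma$ be the standard Gaussian measure on $\R^d$.

\begin{lemma}[Balanced weights]
\label{lem:balance}
For any set $Y$ of $n$ keys there are weights $w$ such that
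\[
G_y(dx)=nA^w(x,y)\,\gamma(dx)
\]
is a probability measure for every $y\in Y$. Any probability measure with density at most $D$ relative to $\gamma$ has mean of norm at most $\sqrt{2\log D}$. In particular, the mean $m_y$ of $G_y$ satisfies $|m_y|\le\sqrt{2\log n}$.
\end{lemma}

\begin{proof}
The differentiable function
\[
J(b)=\int\log\sum_ye^{b_y+\langle x,y\rangle}\,\gamma(dx)-\frac1n\sum_yb_y
\]
is unchanged when a constant is added to $b$. On $\sum_yb_y=0$ it satisfies $J(b)\ge\max_yb_y$, so it attains a global minimum. At a minimizer the gradient vanishes, which says that $\int A^w(x,y)\gamma(dx)=1/n$ for $w=e^b$.

If $P\le D\gamma$ has mean $m$, Jensen's inequality gives $e^{|m|^2}\le\int e^{\langle m,x\rangle}P(dx)\le De^{|m|^2/2}$.
\end{proof}

We use the functional Santal\'o inequality~\citep{akm2004,lehec2009} in the following form. Let $f,h:\R^d\to[0,\infty)$ be Borel functions, with $f$ of finite positive integral and barycentre zero. If $f(x)h(u)\le e^{-\langle x,u\rangle}$ for all $x,u$, then
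\begin{equation}
\int f\int h\le(2\pi)^d.
\label{eq:santalo}
\end{equation}
The sharp constant matters. It cancels two Gaussian normalizations exactly, which removes $d$ from the result.

\begin{proof}[Proof of Theorem~\ref{thm:address}]
Rescale queries and keys reciprocally so that $\beta=\sqrt{2\log n}$. The hypothesis becomes
\begin{equation}
\theta\delta\ge\sqrt{8\log n}.
\label{eq:sep}
\end{equation}
Let $w$ be balanced and write $A=A^w$. Fix $y\in Y$, and put $m=m_y$ and $p_z=A(m,z)$ for $z\in Y$. Since $|m|\le\beta$, it suffices to bound $p_y$ from below.

\emph{Step 1: $y$ is a heaviest key at its own address.}
The function $\ell_z(x)=\log(A(x,z)/A(x,y))$ is affine with gradient $z-y$, and balance gives $\int e^{\ell_z}\,dG_y=1$. By Jensen's inequality, $\ell_z(m)\le0$. This gives $\log w_z-\log w_y\le\beta|y-z|$, which is the Lipschitz claim. It also gives $p_z\le p_y$, so
\begin{equation}
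\sum_zp_z^\theta\ge p_y^{\theta-1}\sum_zp_z=p_y^{\theta-1}.
\label{eq:spread}
\end{equation}

\emph{Step 2: one affine minorant for each key.}
The convex function $U=-\log A(\cdot,y)=\log\sum_ze^{\ell_z}$ lies above every $\ell_z$ and above its tangent plane at $m$. Averaging these two minorants with coefficients $\theta$ and $1-\theta$ yields
\[
U(m+x)\ge c_z+\langle v_z,x\rangle,\qquad
e^{c_z}=\frac{p_z^\theta}{p_y},\qquad
v_z=\theta(z-y)+(1-\theta)\nabla U(m).
\]

\emph{Step 3: the Santal\'o inequality.}
Put $\xi_z=v_z+m$ and
\[
f(x)=\exp\bigl(-U(m+x)-\tfrac12|m+x|^2\bigr),\qquad
h(u)=\max_z\exp\bigl(c_z-\tfrac12|u-\xi_z|^2\bigr).
\]
The function $f$ is a multiple of the density of $G_y$ recentred at its mean. It has barycentre zero and integral $(2\pi)^{d/2}/n$. For every $z$, Step 2 gives
\[
\log f(x)+c_z-\tfrac12|u-\xi_z|^2
\le-\langle\xi_z,x\rangle-\tfrac12|x|^2-\tfrac12|u-\xi_z|^2
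\le-\langle u,x\rangle.
\]
Thus \eqref{eq:santalo} applies, and
\begin{equation}
(2\pi)^{-d/2}\int h\le n.
\label{eq:hupper}
\end{equation}

\emph{Step 4: the Gaussian bumps are nearly disjoint.}
The points $\xi_z$ are $\theta\delta$-separated. A standard Gaussian centred at $\xi_z$ leaves the Voronoi cell of $\xi_z$ with probability at most $(n-1)\cdot\frac12e^{-\theta^2\delta^2/8}\le\frac12$, by \eqref{eq:sep}. Integrating the $z$th term of $h$ over the $z$th cell and using \eqref{eq:spread}, we obtain
\[
(2\pi)^{-d/2}\int h\ge\frac12\sum_ze^{c_z}\ge\frac12\,p_y^{\theta-2}.
\]
Together with \eqref{eq:hupper}, this gives $p_y^{2-\theta}\ge1/(2n)$.
\end{proof}

The square root arises because a small $p_y$ is counted twice. It raises the height of every bump through the tangent plane, and it forces the row to spread over many competing keys.

\section{Both exponents are sharp}
\label{sec:sharp}
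The two extremes of \eqref{eq:law} occur on key sets that are almost isometric. No descriptor that is stable under small metric distortions can therefore remove the quadratic gap.

\begin{proposition}[Nearly isometric extremes]
\label{prop:sharp}
Let $\beta=2n\log^2n$ and
\[
Y_n=\Bigl\{\frac jn:1\le j\le n\Bigr\}\subset\R,\qquad
Y_n'=\Bigl\{\Bigl(\frac jn,\frac{e_j}{n\log n}\Bigr):1\le j\le n\Bigr\}\subset\R^{1+n}.
\]
Corresponding distances agree within a factor $1+1/\log^2n$. For fixed $\eps$, fixed $c>0$, and large $n$,
\[
\Res(Y_n,c\beta)=\Res(Y_n',c\beta)=n,\qquad
R_\eps(Y_n,\beta)\le\Bigl\lceil\frac{2\sqrt n\log n}{\eps}\Bigr\rceil,\qquad
R_\eps(Y_n',\beta)=n.
\]
\end{proposition}

\begin{proof}
The claims about distances and $\Res$ follow from the definitions. On $Y_n'$, use equal weights and the queries $(0,\beta e_j)$. Each key receives attention $n^2/(n^2+n-1)$, so all $n$ keys are retrievable for large $n$.

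For $Y_n$ we use the one-dimensional case of the Gibbs-row cover~\citep{sui2026}, which has a short direct proof. For any weights, the log partition function $F$ is convex with $0\le F'\le1$. Split $[-\beta,\beta]$ into $k$ intervals on each of which $x/(2\beta)+F'(x)$ increases by at most $2/k$. For $x,x'$ in one interval, the two rows have symmetrized KL divergence
\[
(x-x')(F'(x)-F'(x'))\le2\beta/k^2.
\]
By Pinsker's inequality, their $\ell_1$ distance is at most $\sqrt{2\beta}/k$. Keeping one row per interval with $k=\lceil\sqrt{2\beta}/\eps\rceil$ proves the bound.
\end{proof}

\section{Rank equals recall up to a change of temperature}
\label{sec:recall}
The two sets in Proposition~\ref{prop:sharp} differ in how many keys can win at once. Define the \emph{recall number} $M(Y,\beta)$ as the largest $k$ for which there are distinct keys $y_1,\ldots,y_k$, queries $|x_i|\le\beta$, and real biases $b_i$ with
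\begin{equation}
\langle x_i,y_i\rangle+b_i\ge\langle x_i,y_j\rangle+b_j+1\qquad(i\ne j).
\label{eq:recall}
\end{equation}
This definition involves neither softmax nor approximation. Nevertheless it accounts for the whole rank.

\begin{theorem}[Rank equals recall]
\label{thm:recall}
Let $Y$ have $n$ keys, and put
\[
L=4+4\log\frac n\eps,\qquad \lambda_-=\log\frac{2n}{1-\eps},\qquad \lambda_+=2^{19}\eps^{-2}L^{5/2}.
\]
Then
\begin{equation}
\boxed{M(Y,\beta/\lambda_-)\le R_\eps(Y,\beta)\le M(Y,\lambda_+\beta).}
\end{equation}
The upper bound is attained by merging. For every $w$ there are weights $w'$ and a map $c:Y\to Y$ taking at most $M(Y,\lambda_+\beta)$ values such that, for all $|x|\le\beta$, the probability vector proportional to $(w'_ze^{\langle x,c(z)\rangle})_{z\in Y}$ is within $\ell_1$ distance $\eps$ of $A^w(x,\cdot)$.
\end{theorem}

Tokens with the same image under $c$ can be replaced by one token that carries their total weight and their weighted mean value. Up to the change of $\beta$, unrestricted signed approximants are thus no more efficient than a shorter ordinary attention cache.

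The mechanism is that normalized \emph{columns} of an attention matrix form an exponential family. Nearby columns can be merged. For distant columns, the KL divergence is itself a logit margin, evaluated at the mean query of one column. This already gives a statement for every finite attention matrix, with no assumption on the queries.

\begin{proposition}[Finite query lists]
\label{prop:finite}
Let $A$ be an attention matrix with arbitrary queries $x_1,\ldots,x_m$ and arbitrary positive weights. At least $r_\eps(A)/\log_2(2m)$ keys satisfy \eqref{eq:recall} with margin $\eps^2/8$ in place of $1$, using queries from the convex hull of $x_1,\ldots,x_m$.
\end{proposition}

\begin{proof}
For a nonempty set $S$ of rows, put $\pi_y=\sum_{i\in S}A_{iy}$ and $P_y(i)=A_{iy}/\pi_y$ for $i\in S$. With $\mu_y=\sum_{i\in S}P_y(i)x_i$ and $b_y=\log(w_y/\pi_y)$,
\[
\KL(P_y\|P_z)=\langle\mu_y,y-z\rangle+b_y-b_z.
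\]
Choose a maximal set of keys whose distributions $P_y$ are pairwise more than $\eps/2$ apart in $\ell_1$. By Pinsker's inequality, these keys have the required margin.

Assign each $z$ to a chosen key $c(z)$ with $\|P_z-P_{c(z)}\|_1\le\eps/2$, and put $B_{iz}=\pi_zP_{c(z)}(i)$. The mean row error on $S$ is at most $\eps/2$, so more than half of these rows have error at most $\eps$. Remove them and repeat. At most $\log_2(2m)$ rounds are needed, and each adds rank at most its number of chosen keys.
\end{proof}

Theorem~\ref{thm:recall} requires a single merging that serves the entire ball of queries. Appendix~\ref{app:merge} obtains it by combining the given weights with the balanced weights of Lemma~\ref{lem:balance}.

For an infinite key set, define $R_\eps$, $\Res$, and $M$ as suprema over finite subsets. The two theorems then give a growth law that does not involve the ambient dimension.

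\begin{corollary}[Growth exponents]
\label{cor:dimension}
Let $K$ be a subset of a Hilbert space with finite box-counting dimension $D$, so that its largest $\delta$-separated subset has size $\delta^{-D+o(1)}$ as $\delta\to0$. For fixed $\eps$ and $\beta\to\infty$,
\[
\beta^{D/2-o(1)}\le R_\eps(K,\beta)\le\beta^{D+o(1)}.
\]
Moreover, $\log R_\eps(K,\beta)/\log\beta$ and $\log M(K,\beta)/\log\beta$ have the same lower limit and the same upper limit.
\end{corollary}

In particular, the exponent $r/2$ of~\citep{sui2026} is attained by every bounded key set of box-counting dimension $r$ in $\R^r$.

\section{Causal masks and arbitrary memories}
\label{sec:memory}
The approximant in Theorem~\ref{thm:law} may depend on the context. A logarithmic factor removes this dependence.

\begin{corollary}[One feature map for all contexts and masks]
\label{cor:features}
For $0<\theta\le1$ there are maps $\Phi$ on the query ball and $\Psi$ on $Y$, with values in $\R^k$ and
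\[
k\le C\eps^{-2}\log(2|Y|)\,\Res(Y,4\beta/\theta)^{1+\theta},
\]
such that $|\langle\Phi(x),\Psi(y)\rangle-e^{\langle x,y\rangle}|\le\frac\eps2e^{\langle x,y\rangle}$ for all $|x|\le\beta$ and $y\in Y$. Here $C$ is absolute. Normalized linear attention with these features has row-$\ell_1$ error at most $\eps$ on every context with keys in $Y$, under every mask with nonempty rows.
\end{corollary}

Under a causal mask, the running sum $\sum_{j\le t}\Psi(y_j)\otimes(v_j,1)$ is then a recurrent state whose dimension does not depend on the length~\citep{katharopoulos2020}.

For the converse, consider contexts with keys in $Y$ and scalar values in $[-1,1]$. An \emph{$S$-bit summary} maps each context to $S$ bits from which the attention output of every query $|x|\le\beta$ can be recovered within $\eps$. The encoder and decoder are arbitrary functions, and the decoder may read the list of keys for free.

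\begin{corollary}[Compression forces clustering]
\label{cor:memory}
Suppose that an $S$-bit summary exists, or that $R_\eps(Y,\beta)\le S$. For every $0<\theta<1$, the set $Y$ is covered by
\[
n\le\Bigl(\frac{16S}{1-\eps}\Bigr)^{\frac{2-\theta}{1-\theta}}
\quad\text{balls of radius}\quad\frac{4\log(n+1)}{\theta\beta}.
\]
Also $S\ge M(Y,\beta/\lambda_-)$.
\end{corollary}

Thus any successful summary, however nonlinear, implies that the keys form roughly $S^2$ clusters of radius $O(\log S)/\beta$. Lemma~\ref{lem:cluster} turns these clusters into a linear approximation of rank polynomial in $S$.

\section{Discussion and limitations}
The results concern the base-uniform rank. They hold for each key set, but they maximize over weights and bounded queries. One observed attention matrix can have much smaller rank, for example when a single key dominates every row. We make no empirical claim about trained models.

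Realizing the hard weights as multiplicities may require a very long context. Alternatively, their logarithms are $\beta$-Lipschitz on the retained keys, so one extra key coordinate can carry them. This increases key distances and query norms by at most a factor $\sqrt2$.

The Euclidean query region is used in the exact Gaussian cancellation. For a compact convex query region of dimension $r$, measure key distances by the right side of \eqref{eq:metric}, with the oscillation taken over that region. John's theorem places the region between an ellipsoid and its $r$-fold dilate, so \eqref{eq:law} holds with an additional factor $r$ in eac$$h change of scale.

The exponents in \eqref{eq:same} and the factor $\lambda_+$ are not optimized. Theorem~\ref{thm:recall} is informative when recall changes moderately with $\beta$. When recall grows exponentially in $\beta$, its change of temperature is costly and Theorem~\ref{thm:law} is the useful statement. We do not determine the exact exponent relating rank and recall in that regime. Finally,$$ Corollary~\ref{cor:features} bounds the recurrent state of causal attention, which differs from the ordinary rank of the triangular attention matrix.

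\section{Related work}
The closest work is that of Sui, Zhang, and Tang~\citep{sui2026}. We take from it the rank target, the uniformity over base weights, the intrinsic point of view, and the near-identity certificate. Their bound depends on dimension and radius, and their lower bounds use particular configurations. Altschuler and Parrilo~\citep{altschuler2023} give upper bounds for kernels on algebraic varieties. Liberty, Andoni, and Kleiner~\citep{liberty2026} obtain nearly tight worst-case coresets for norm-bounded queries; related bounds appear in~\citep{chen2026,cohen2026}. Rux, Hertrich, and Neumayer~\citep{rux2026} measure the capacity of an attention kernel by the largest identity it can approximate.

Clustering followed by local approximation is a standard upper-bound method. It underlies the improved fast Gauss transform~\citep{yang2003}, and SubGen~\citep{zandieh2024} compresses the cache under the assumption that keys are clusterable. Lemma~\ref{lem:cluster} belongs to this line. The new content of Theorem~\ref{thm:law} is the converse for arbitrary key sets. Similarly, token merging is an established technique~\citep{bolya2023}, and Theorem~\ref{thm:recall} compares it with all low-rank approximations. Retrieval guarantees for modern Hopfield networks~\citep{ramsauer2021} use queries close to the stored patterns. The recall number is a finite-margin analogue of tropical rank~\citep{develin2005}.

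Balanced weights are the dual potentials of entropic semi-discrete optimal transport~\citep{aurenhammer1998,genevay2016}. The idea of studying metric entropy through couplings with a Gaussian vector appears in the work of Liu~\citep{liu2025}. The integral of $h$ in Section~\ref{sec:address} is a weighted Wills functional~\citep{vitale1996}, and the link between Gaussian measure and entropy goes back to Kuelbs and Li~\citep{kuelbs1993}. Theorem~\ref{thm:address} is also related to the duality theorem of Artstein, Milman, and Szarek~\citep{ams2004} and to convexified packing~\citep{amst2004}. Duality turns many separated keys into many separated queries. Attention requires, in addition, that those queries select different keys of a possibly nonconvex set under one common bias.

\section{Conclusion}
For norm-bounded queries, one packing number of the keys determines the base-uniform rank of softmax attention up to absolute powers. The law holds for every key set and at every dimension and temperature, and its exponents $1/2$ and $1$ are sharp. What metric information leaves undecided is decided, up to a polylogarithmic change of temperature, by the number of keys that can be recalled together.

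\appendix
\section*{Appendix roadmap}
Appendix~\ref{app:lemmas} proves the thinning and cluster lemmas. Appendix~\ref{app:merge} proves the merging theorem. Appendix~\ref{app:cor} derives the three corollaries. We use the elementary inequality
\begin{equation}
\left\|\frac a{\|a\|_1}-\frac b{\|b\|_1}\right\|_1\le\frac{2\|a-b\|_1}{\|a\|_1}
\label{eq:normalize}
\end{equation}
for nonzero vectors $a,b$.

\section{Thinning and the cluster bound}
\label{app:lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Choose queries with $A^w(x_y,y)\ge a$, and put $\rho=(1-\eps)/4$. Keep each of the $n$ keys independently with probability $\rho a$. Given that $y$ is kept, the expected mass of $A^w(x_y,\cdot)$ on the other kept keys is at most $\rho a$. Call a kept key good if this mass is at most $2\rho a$. By Markov's inequality, the expected number of good keys is at least $\rho an/2=(1-\eps)an/8$.

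Fix an outcome with at least this many good keys. Retain their weights and set all other weights to zero. Each good key now receives attention at least
\[
\frac1{1+2\rho}>1-2\rho=\frac{1+\eps}2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cluster}]
Partition $Y$ according to the covering balls, and put $\kappa=\beta\delta$. Fix a part $T$ with centre $c$. In the Hilbert space $\bigoplus_{j\ge0}(\R^d)^{\otimes j}$, define
\begin{equation}
\phi_x=\bigoplus_j\frac{(\sqrt{\delta/\beta}\,x)^{\otimes j}}{\sqrt{j!}},\qquad
\psi_y=\bigoplus_j\frac{(\sqrt{\beta/\delta}\,(y-c))^{\otimes j}}{\sqrt{j!}}.
\label{eq:fock}
\end{equation}
For $|x|\le\beta$ and $y\in T$,
\[
\langle\phi_x,\psi_y\rangle=e^{\langle x,y-c\rangle}\ge e^{-\kappa},\qquad
\|\phi_x\|^2\le e^\kappa,\qquad \|\psi_y\|^2\le e^\kappa.
\]
Let $\pi$ be the restriction of $w$ to $T$, normalized to sum to one. The positive operator $\Sigma=\sum_y\pi_y\psi_y\otimes\psi_y$ has trace at most $e^\kappa$, so its $(k+1)$st eigenvalue is at most $e^\kappa/(k+1)$. Let $\Pi$ project onto its top $k=\lfloor e^{4\kappa}/\eps^2\rfloor$ eigenvectors. By Cauchy--Schwarz,
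\[
\sum_{y\in T}\pi_y\bigl|\langle\phi_x,(I-\Pi)\psi_y\rangle\bigr|
\le\frac{e^\kappa}{\sqrt{k+1}}\le\eps e^{-\kappa}
\le\eps\sum_{y\in T}\pi_y\langle\phi_x,\psi_y\rangle.
\]
On $T$, the row $A^w(x,\cdot)$ is a positive multiple of $(\pi_y\langle\phi_x,\psi_y\rangle)_y$. Replacing $\psi_y$ by $\Pi\psi_y$ gives a block of rank at most $k$ whose error in row $x$ is at most $\eps\sum_{y\in T}A^w(x,y)$. Summing over the parts gives error at most $\eps$ and rank at most $nk$.
\end{proof}

\section{Full proof of the merging theorem}
\label{app:merge}
For the lower bound in Theorem~\ref{thm:recall}, take a family counted by $M(Y,\beta/\lambda_-)$ and multiply its queries and biases by $\lambda_-$. Give all other keys weight zero. Each chosen key then loses mass less than $ne^{-\lambda_-}=(1-\eps)/2$, so the family is $\eps$-retrievable.

For the upper bound, rescale so that $\beta=1$. Fix $w$ and write $A=A^w$. Let $x_y$ maximize $A(\cdot,y)$ on the unit ball, and put
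\[
a_y=A(x_y,y),\qquad g_y(x)=\log\frac{a_y}{A(x,y)},\qquad \ell=1+2\log n.
\]
Thus $g_y\ge0$ on the unit ball, $g_y(x_y)=0$, and $2\ell+2\le L$.

\subsection{A log-concave law for each key}
Let $v$ be balanced weights, with measures $G_y$ and means $m_y$ as in Lemma~\ref{lem:balance}. Put $u_y=w_yv_y/a_y$. For $|x|\le1$ and $\xi\in\R^d$,
\begin{equation}
A^u(x+\xi,y)=\frac{e^{-g_y(x)}A^v(\xi,y)}{\sum_ze^{-g_z(x)}A^v(\xi,z)}
\ge e^{-g_y(x)}A^v(\xi,y).
\label{eq:product}
\end{equation}
Define
\[
Z_y=\int A^u(\xi,y)\,\gamma(d\xi)\le1,\qquad
P_y(d\xi)=Z_y^{-1}A^u(\xi,y)\,\gamma(d\xi).
\]
The measure $P_y$ is log-concave. Let $G_y^x$ be the translate of $G_y$ by $x$. At the point $x+\xi$, its density relative to $P_y$ is
\[
nZ_y\,\frac{A^v(\xi,y)}{A^u(x+\xi,y)}\,e^{\langle x,\xi\rangle+|x|^2/2}.
\]
Using \eqref{eq:product} and $|m_y|\le\sqrt{2\log n}\le\log n+\frac12$, we obtain
\begin{equation}
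0\le\KL(G_y^x\|P_y)\le g_y(x)+\ell+\log Z_y\le g_y(x)+\ell\qquad(|x|\le1).
\label{eq:shift}
\end{equation}
Taking $x=x_y$ shows that $Z_y\ge e^{-\ell}$. By Lemma~\ref{lem:balance}, the mean $\mu_y$ of $P_y$ therefore satisfies $|\mu_y|\le\sqrt{2\ell}\le\sqrt L$.

\subsection{Distant laws give recall}
Put $b_y=\log(u_y/Z_y)$. Then
\begin{equation}
\log\frac{dP_z}{dP_y}(\xi)=\langle\xi,z-y\rangle+b_z-b_y,\qquad
\KL(P_y\|P_z)=\langle\mu_y,y-z\rangle+b_y-b_z.
\label{eq:llr}
\end{equation}
Let $\tau=\eps/(512L)$. Choose a maximal set $T\subset Y$ whose laws $P_y$ are pairwise more than $\tau$ apart in $L_1$. By Pinsker's inequality, $\KL(P_y\|P_z)\ge\tau^2/2$ for distinct $y,z\in T$. The queries $2\mu_y/\tau^2$ and biases $2b_y/\tau^2$ therefore satisfy \eqref{eq:recall}. These queries have norm at most $2\sqrt L/\tau^2=\lambda_+$, so
\[
|T|\le M(Y,\lambda_+).
\]
By maximality, every $z\in Y$ has a centre $c(z)\in T$ with $\|P_z-P_{c(z)}\|_1\le\tau$.

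\subsection{Nearby laws give nearly proportional columns}
Fix $z$, let $y=c(z)$, and let $W$ be the affine function $\log(dP_z/dP_y)$. Since $\E_{P_y}|e^W-1|\le\tau$, Markov's inequality gives $|e^W-1|\le4\tau$ with probability at least $3/4$. On this event $|W|\le8\tau$.

The law of $W$ under $P_y$ is log-concave. Borell's lemma~\citep{borell1974} states that if a log-concave probability measure gives mass $\alpha\ge1/2$ to a symmetric convex set, then it gives mass at most $\alpha((1-\alpha)/\alpha)^{(t+1)/2}$ to the complement of the $t$-fold dilate, for $t\ge1$. Hence $P_y(|W|>8\tau t)\le e^{-t/2}$ for $t\ge1$, and
\[
\E_{P_y}e^{|W|/(32\tau)}\le e^{1/4}+\int_1^\infty\tfrac14e^{t/4}e^{-t/2}\,dt=e^{1/4}+e^{-1/4}<e.
\]
Apply the entropy inequality $\E_Qf\le\KL(Q\|P)+\log\E_Pe^f$ with $f=|W|/(32\tau)$. By \eqref{eq:shift},
\[
\bigl|\E_{G_y^x}W\bigr|\le32\tau\,(g_y(x)+\ell+1)\qquad(|x|\le1).
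\]
By \eqref{eq:llr}, the expectations at $x$ and at $x_y$ differ by exactly
\[
t_z(x):=\langle x-x_y,z-y\rangle.
\]
Consequently,
\begin{equation}
|t_z(x)|\le32\tau\,(g_y(x)+2\ell+2)\le\frac\eps{16L}\,(g_y(x)+L).
\label{eq:tz}
\end{equation}

\subsection{The merged operator}
With $y=c(z)$, set
\[
B(x,z)=A(x_y,z)\,\frac{A(x,y)}{a_y}=A(x_y,z)\,e^{-g_y(x)}.
\]
The definition of attention gives $A(x,z)=B(x,z)e^{t_z(x)}$. There are two cases in \eqref{eq:tz}.
\begin{itemize}[leftmargin=1.5em]
\item If $g_y(x)\le L$, then $|t_z(x)|\le\eps/8$, so $|A(x,z)-B(x,z)|\le\frac\eps4A(x,z)$.
\item If $g_y(x)>L$, then $|t_z(x)|\le g_y(x)/2$. Both entries are then at most $e^{-L/2}\le\eps/(4n)$.
\end{itemize}
Summing over $z$ gives $\|A(x,\cdot)-B(x,\cdot)\|_1\le\eps/2$. By \eqref{eq:normalize}, the normalized row of $B$ is within $\eps$ of $A(x,\cdot)$.

As a function of $z$, this row is proportional to $w'_ze^{\langle x,c(z)\rangle}$, where $w'_z=A(x_{c(z)},z)\,w_{c(z)}/a_{c(z)}$. Columns with the same centre are proportional, so the rank is at most $|T|$. This completes the proof of Theorem~\ref{thm:recall}.\qed

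\section{Proofs of the corollaries}
\label{app:cor}
\begin{proof}[Proof of Corollary~\ref{cor:dimension}]
The packing hypothesis gives $\Res(K,c\beta)=\beta^{D+o(1)}$ for each fixed $c>0$. Apply \eqref{eq:law} with $\theta$ fixed, and then let $\theta\to0$. This proves the first claim.

For the second, fix a finite $Y\subset K$ and a maximal $\eps/(8\beta)$-separated subset $Y_0\subset Y$. Its size is at most $\beta^{D+o(1)}$, uniformly in $Y$. Moving each key to a nearest point of $Y_0$ changes every unnormalized score by relative error at most $\eps/4$. By \eqref{eq:normalize}, it changes every row by at most $\eps/2$. The new matrix is an attention matrix on $Y_0$ multiplied on the right by a fixed row-stochastic matrix, which splits each weight among the original keys. Hence $R_\eps(Y,\beta)\le R_{\eps/2}(Y_0,\beta)$. Theorem~\ref{thm:recall} now gives $R_\eps(K,\beta)\le M(K,\beta\log^3\beta)$ for large $\beta$.

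Conversely, adding the inequalities \eqref{eq:recall} for $(i,j)$ and $(j,i)$ gives $\langle x_i-x_j,y_i-y_j\rangle\ge2$. Any family counted by $M(K,\beta/\log^3\beta)$ is therefore $1/\beta$-separated, and has size at most $\beta^{D+o(1)}$. Applying Theorem~\ref{thm:recall} to that family gives $R_\eps(K,\beta)\ge M(K,\beta/\log^3\beta)$ for large $\beta$. Replacing $\beta$ by $\beta\log^{\pm3}\beta$ affects neither the lower nor the upper limit in the statement.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:features}]
We use the dual form of the Carl--Pajor theorem~\citep{carl1988}. Given $N$ vectors $\psi_j$ in the unit ball of a Hilbert space and an integer $s\ge1$, there is a subspace $V\subset\R^N$ of dimension at most $s$ with the following property. For every $\phi$ in the unit ball, the vector $(\langle\phi,\psi_j\rangle)_j$ is within $\ell_\infty$ distance $C_0\sqrt{\log(2N)/s}$ of $V$, where $C_0$ is absolute.

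Take the cover \eqref{eq:cover}, and apply this result to the vectors \eqref{eq:fock} in each part, with
\[
s=\bigl\lceil4C_0^2\eps^{-2}e^{4\kappa}\log(2|Y|)\bigr\rceil.
\]
For every query, some element of $V$ approximates $e^{\langle x,y-c\rangle}$ within $\frac\eps2e^{-\kappa}$ at all keys of the part. This is relative error at most $\eps/2$.

Let $\Psi(y)$ list the values at $y$ of a basis of $V$, with zeros in the coordinates belonging to other parts. Let $\Phi(x)$ list the coefficients of the approximating elements, each multiplied by the corresponding $e^{\langle x,c\rangle}$. Since $e^{4\kappa}=(n+1)^\theta$, the total dimension is as claimed. Relative entrywise error is preserved by weights and masks, so \eqref{eq:normalize} bounds the error of every normalized row by $\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:memory}]
Suppose $k$ keys are $\eps$-retrievable. If $R_\eps\le S$, then $k\le S$ by Section~\ref{sec:target}.

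Suppose instead that an $S$-bit summary exists. Since \eqref{eq:retrievable} is strict, the weights can be taken to be integers and realized as multiplicities. Assign a value $\sigma_i\in\{-1,1\}$ to all copies of $y_i$, and zero to every other token. The output at $x_i$, multiplied by $\sigma_i$, exceeds $\frac{1+\eps}2-\frac{1-\eps}2=\eps$. The summary therefore determines all $k$ signs, and again $k\le S$.

The retrievable family in Theorem~\ref{thm:law} now bounds $n=\Res(Y,\theta\beta/4)$ as stated. By the definition of $\Res$, a maximal $4\log(n+1)/(\theta\beta)$-separated set has at most $n$ points, and it gives the cover. The retrievable family at the start of Appendix~\ref{app:merge} gives $S\ge M(Y,\beta/\lambda_-)$.
\end{proof}

\end{document}
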